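# Socially Fair Matching: Short Proofs of the Exact and Approximation Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Socially Fair Matching, one chooses a perfect matching of a bipartite graph with non-negative edge weights and charges each matched edge to one of two groups, so that the larger total charge is as small as possible. Bandyapadhyay, Fomin, Inamdar, Panolan and Simonov gave a deterministic PTAS for this problem, a randomized exact algorithm for polynomially bounded integer weights, and a randomized FPTAS.

We give simpler proofs of all three theorems at full strength. The analysis of the PTAS becomes a single averaging argument, adapted from Graham's analysis of list scheduling. It needs no guess of the ratio between the two groups' costs and no case distinction. The two randomized results follow from one cofactor expansion over the integers and one rounding step. The only algorithmic results we cite are the computation of a minimum weight perfect matching and of an integer determinant.

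**Keywords:** Social fairness · Perfect matching · List scheduling · Approximation schemes.

## 1 Introduction

A minimum weight perfect matching is the cheapest way to pair the members of two groups, but it does not say who should pay. If the cost of each pair must fall entirely on one of its members, the cheapest matching may be impossible to share evenly. For example, a matching with edge weights $5$ and $0$ forces one group to pay $5$. A matching with weights $3$ and $3$ is more expensive, yet lets each group pay only $3$.

Bandyapadhyay et al. [2] formalized this as Socially Fair Matching, taking the min-max objective from fair clustering [1, 7]. They showed that the problem is weakly NP-hard and gave three algorithms for it. This paper simplifies the algorithms and their proofs.

**Our results and contributions.** For a bipartite graph with $n$ vertices per side and non-negative weights, and for $0<\epsilon\le 1$, we prove the following theorems of [2], keeping their numbering.

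1. A $(1+\epsilon)$-approximate solution can be found deterministically in time $n^{O(1/\epsilon)}$. Our explicit bound is $O(n^{2/\epsilon+3})$.
2. If the weights are integers in $[0,N]$, an optimal solution can be found in time $(n+N)^{O(1)}$ with probability at least $1-1/n$.
3. A $(1+\epsilon)$-approximate solution can be found in time $(n/\epsilon)^{O(1)}$ with probability at least $1-1/n$.

The main simplification is in the first theorem. From [2] we keep the idea of guessing a few heavy edges and completing them by a minimum weight matching of lighter edges. Most of the proof in [2] then goes into dividing the light edges in nearly the same ratio as an optimal solution does. It guesses which group pays more, searches a geometric grid for the ratio, treats very small ratios separately, and estimates each group's cost in each case.

We observe that this ratio is irrelevant. The completed matching weighs at most twice the optimum. Hence, at any moment, the group that has paid less has paid at most the optimum, and it can take the next light edge. This replaces all the steps just listed, and the whole analysis is Lemma 1.

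For the second theorem we use a determinant, as [2] does, but work over the integers. A single recurrence both bounds the error probability and constructs the solution. For the third, one rounding step replaces the two rounding steps and the guess of the heaviest edge in [2].

**Related work.** We know of no proofs of these theorems in the literature other than those in [2]. The problem is a special case of the partitioning min-max weighted matching problem of Kress et al. [10]. It can also be read as scheduling on two identical machines, where the jobs must form a perfect matching. Placing the longest jobs optimally and the rest greedily is Graham's approximation scheme for a given set of jobs [9], and the averaging estimate in Lemma 1 is his. Our contribution is to notice that it survives replacing the optimum's light edges by different light edges of no greater total weight. The analogous scheduling problem in which the jobs must form a vertex cover was studied by Wang and Cui [18] and by Epstein et al. [6].

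**Further related work on exact matching.** The ingredients of Section 4 are also classical. Detecting matchings by determinants with random entries goes back to Edmonds [5] and Lovász [12], and versions with a prescribed weight appear in [13, 3]. Theorem 2 could be deduced from the latter, but we prove it directly. Extracting a matching by following nonzero cofactors is a standard method; see Lê and Cook [11]. Our probability estimate is the induction behind the Schwartz–Zippel lemma [17, 19], carried out on the same cofactors. Papadimitriou and Yannakakis [15] showed in general how rounding turns exact pseudo-polynomial algorithms into approximation schemes for several objectives.

**Organization.** Section 2 fixes notation. Section 3 proves the deterministic result, and Section 4, which is independent of it, proves the randomized ones. Section 5 gives an extension to more groups.

## 2 Preliminaries

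We write $[\ell]=\{1,\dots,\ell\}$, and $w(S)=\sum_{e\in S}w(e)$ for a set $S$ of edges.

**Socially Fair Matching.** The input is a bipartite graph $G$ with sides $\{r_1,\dots,r_n\}$ and $\{b_1,\dots,b_n\}$, and non-negative rational edge weights $w$. In [2] the graph is complete; we assume only that it has a perfect matching.

A *solution* is a pair $(X,Y)$ of disjoint edge sets whose union is a perfect matching. The edges of $X$ are *red* and those of $Y$ are *blue*. The *loads* of the solution are $w(X)$ and $w(Y)$, and its *cost* is the larger load. The minimum cost is denoted by $OPT$.

Throughout, $0<\epsilon\le1$; for larger $\epsilon$, use $\epsilon=1$. Arithmetic on the input weights is counted at unit cost. Counting bit operations adds a factor polynomial in the input length.

**Standard algorithms.** We use two facts.

- In a bipartite graph with at most $n$ vertices per side, one can find a minimum weight perfect matching, or determine that there is none, in time $O(n^3)$ (see [16]).
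- The determinant of an integer matrix can be computed in time polynomial in the bit length of the matrix [5].

## 3 A Deterministic PTAS for Non-negative Weights

Let $k=\min\{n,\lfloor 1/\epsilon\rfloor\}$. A *seed* is a pair $(X,Y)$ of disjoint edge sets whose union $F$ is a matching with $k$ edges. The algorithm performs two steps for every seed, and returns the cheapest solution found.

1. Delete the endpoints of $F$, and delete all edges heavier than the lightest edge of $F$. Find a minimum weight perfect matching $L$ of the remaining graph. If there is none, discard the seed.
2. Take the edges of $L$ in any order, and add each to whichever of $X$ and $Y$ currently weighs less.

Ties are broken arbitrarily. If $k=n$, the seeds are exactly the solutions and the algorithm is exact. So assume $k<n$, which gives $k+1>1/\epsilon$.

**Lemma 1.** *Some seed yields a solution of cost at most $(1+\epsilon)\cdot OPT$.*

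*Proof.* Let $(X^*,Y^*)$ be an optimal solution, let $F$ consist of the $k$ heaviest edges of $M^*=X^*\cup Y^*$, and consider the seed $(X^*\cap F,\,Y^*\cap F)$. Both of its loads are at most $OPT$. The matching $M^*\setminus F$ is a candidate for $L$ in Step 1, so $L$ exists and

$$w(F)+w(L)\le w(M^*)\le 2\cdot OPT. \tag{1}$$

Consider any edge $e\in L$. Each of the $k$ edges of $F$ weighs at least $w(e)$, so (1) gives $(k+1)\,w(e)\le 2\cdot OPT$. Also by (1), just before $e$ is added, the two loads sum to at most $2\cdot OPT-w(e)$. The smaller load receives $e$, and becomes at most

$$\frac{2\cdot OPT-w(e)}{2}+w(e)\;=\;OPT+\frac{w(e)}2\;\le\;OPT+\frac{OPT}{k+1}\;\le\;(1+\epsilon)\cdot OPT.$$

Thus neither load ever exceeds $(1+\epsilon)\cdot OPT$. ∎

There are at most $2^k\binom{n^2}{k}\le 2n^{2k}$ seeds, and each takes time $O(n^3)$. This proves the main theorem.

**Theorem 1.** *For non-negative weights and $0<\epsilon\le1$, a $(1+\epsilon)$-approximate solution to Socially Fair Matching can be found deterministically in time $O(n^{2/\epsilon+3})$, which is $n^{O(1/\epsilon)}$.*

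## 4 A Randomized Exact Algorithm for Bounded Integer Weights

Suppose that each edge $r_ib_j$ has an integer weight $w_{ij}\in[0,N]$. For each edge, draw two numbers $p_{ij}$ and $q_{ij}$ uniformly from $[n^2]$, all independently. Define an $n\times n$ matrix $A$ over $\mathbb Z[x,y]$ by

$$A_{ij}=\begin{cases}p_{ij}\,x^{w_{ij}}+q_{ij}\,y^{w_{ij}}&\text{if } r_ib_j \text{ is an edge,}\\ 0&\text{otherwise.}\end{cases}$$

For $J\subseteq[n]$ with $|J|=i$, let $G_J$ be the subgraph induced by $r_1,\dots,r_i$ and the vertices $b_j$ with $j\in J$. Let $A_J$ be the submatrix of $A$ with rows $[i]$ and columns $J$, and let $c(J,s,t)$ be the coefficient of $x^sy^t$ in $\det A_J$. By convention, $\det A_\emptyset=1$, and $c(J,s,t)=0$ if $s$ or $t$ is negative.

For a given $J$, all these coefficients can be computed in time $(n+N)^{O(1)}$. Indeed, $\det A_J$ has degree at most $nN$ in each variable, so it can be interpolated from its values on $[nN+1]^2$. Each value is the determinant of an integer matrix of bit length $(n+N)^{O(1)}$.

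For $i\ge1$, expanding $\det A_J$ along its last row gives

$$c(J,s,t)=\sum_{j}\pm\Big(p_{ij}\,c(J\setminus\{j\},\,s-w_{ij},\,t)+q_{ij}\,c(J\setminus\{j\},\,s,\,t-w_{ij})\Big). \tag{2}$$

The sum is over those $j\in J$ for which $r_ib_j$ is an edge, and the signs depend only on $J$ and $j$.

**Lemma 2.** *Fix $J\subseteq[n]$ and integers $s,t$.*

*(a) If $c(J,s,t)\neq0$, then $G_J$ has a solution with loads $(s,t)$, and one can be found from $A$ deterministically in time $(n+N)^{O(1)}$.*

*(b) If $G_J$ has a solution with loads $(s,t)$, then $\Pr[c(J,s,t)=0]\le |J|/n^2$.*

*Proof.* We use induction on $i=|J|$. For $i=0$, the only solution has loads $(0,0)$ and the only nonzero coefficient is $c(\emptyset,0,0)$, so both parts hold. Let $i\ge1$.

(a) Compute the at most $2n$ coefficients $c(J\setminus\{j\},\cdot,\cdot)$ on the right of (2). At least one is nonzero. Recursively find a solution for one such coefficient. Add $r_ib_j$ to it, in red if the coefficient multiplies $p_{ij}$ and in blue if it multiplies $q_{ij}$. The loads are now $(s,t)$. The entire recursion computes at most $2n^2$ coefficients.

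(b) Let $r_ib_j$ be the edge of the solution at $r_i$; by symmetry, assume it is red. Applying the induction hypothesis to the rest of the solution, $c'=c(J\setminus\{j\},s-w_{ij},t)$ is zero with probability at most $(i-1)/n^2$. By (2),

$$c(J,s,t)=\pm\, p_{ij}\,c'+d,$$

where neither $c'$ nor $d$ depends on $p_{ij}$. Fix all the other random numbers. If $c'\ne0$, at most one of the $n^2$ values of $p_{ij}$ makes this expression zero. The total probability is therefore at most $(i-1)/n^2+1/n^2$. ∎

The algorithm computes $\det A$ and, among the monomials $x^sy^t$ with nonzero coefficient, picks one minimizing $\max\{s,t\}$. It then finds a solution with these loads by Lemma 2(a). If $\det A=0$, it returns any solution. By Lemma 2(b) with $J=[n]$, the monomial of a fixed optimal solution is present with probability at least $1-1/n$, and in that event the output is optimal.

**Theorem 2.** *For integer weights in $[0,N]$, a randomized algorithm running in time $(n+N)^{O(1)}$ returns a solution to Socially Fair Matching that is optimal with probability at least $1-1/n$.*

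*Remark.* The matrix in [2] has entries $(x^{w_{ij}}+y^{w_{ij}})z_{ij}$ over a field of characteristic 2, where different colorings of one matching can cancel. For $K_{2,2}$ with unit weights, its determinant is $(x^2+y^2)(z_{11}z_{22}+z_{12}z_{21})$, which misses the optimal loads $(1,1)$. Observation 3 of [2] therefore needs a small repair, such as passing to characteristic zero. The proof above does not have this problem.

### 4.1 An FPTAS for Non-negative Weights via Rounding

Let $W$ be the minimum weight of a perfect matching. Coloring such a matching red shows that $OPT\le W$, and adding the two loads of an optimal solution shows that $W\le 2\cdot OPT$. If $W=0$, we are done.

Otherwise, delete all edges heavier than $W$. An optimal solution $S^*$ survives, since each of its edges weighs at most $OPT$. Put $\delta=\epsilon W/(2n)$ and $w'(e)=\lceil w(e)/\delta\rceil$. The new weights are integers in $[0,\lceil 2n/\epsilon\rceil]$, and $w(e)\le\delta\, w'(e)\le w(e)+\delta$.

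Apply Theorem 2 to $w'$. With probability at least $1-1/n$, it returns a solution $S$ that is optimal for $w'$. In that case,

$$\mathrm{cost}_w(S)\le\delta\cdot\mathrm{cost}_{w'}(S)\le\delta\cdot\mathrm{cost}_{w'}(S^*)\le OPT+n\delta\le(1+\epsilon)\cdot OPT.$$

**Theorem 3.** *For non-negative weights and $0<\epsilon\le1$, a randomized algorithm running in time $(n/\epsilon)^{O(1)}$ returns a solution to Socially Fair Matching that is $(1+\epsilon)$-approximate with probability at least $1-1/n$.*

## 5 Conclusions

The deterministic PTAS needs only one fact about the total cost of the light edges, namely inequality (1). The argument therefore extends to $m\ge2$ groups, provided that any group may pay for any edge. Seeds now have $m$ parts, and the right side of (1) becomes $m\cdot OPT$. The least loaded group, after receiving an edge $e$, has load at most

$$OPT+\Big(1-\frac1m\Big)w(e)\le\Big(1+\frac{m-1}{k+1}\Big)\cdot OPT.$$

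Taking $k=\min\{n,\lfloor(m-1)/\epsilon\rfloor\}$ gives a deterministic PTAS for every fixed $m$ in this model.

We do not settle the question, asked in [2], of whether there is a deterministic FPTAS. The randomness in Section 4 is of the same kind as in the algorithms for Exact Matching, a problem posed in [14]. For that problem, recent preprints announce deterministic algorithms running in polynomial time on bipartite graphs [4] and in subexponential time on general graphs [8]. Both use much heavier machinery, and our proofs depend on neither.
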